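# The logistic approximation operators as averages of a random rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Cao proved a Jackson type inequality for their neural network operators with the logistic activation function, acting on continuous functions on $[-1,1]$. We give a short proof of this inequality, with the constant $16$ lowered to $11$. The weights of the operator are shown to be the probabilities obtained by adding logistic noise to a point and then rounding it with a fair coin. The same observation gives the error estimate and the preservation of monotonicity for the quasi-interpolation operators acting on bounded functions on the real line.

*Keywords:* Sigmoidal function; Neural network operators; Random rounding; Quasi-interpolation; Modulus of continuity

## 1. Introduction

A sigmoidal function is a real function on $\mathbb R$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. This paper concerns the logistic function and its centred difference,

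$$s(x)=\frac1{1+e^{-x}},\qquad \phi(x)=\frac12\bigl(s(x+1)-s(x-1)\bigr),\qquad x\in\mathbb R .$$

From $\phi$, Chen and Cao [1] built network operators $G_{n,d}$ on $C[-1,1]$, whose definition is recalled in (3.1). Their main result [1, Theorem 3] states that for $f\in C[-1,1]$ and $n,d\in\mathbb N$ with $d\le n$,

$$\|f-G_{n,d}(f)\|_\infty\le \omega\Bigl(f,\frac1{\sqrt n}\Bigr)+16\|f\|_\infty\bigl(e^{-d}+e^{-\sqrt n}\bigr). \tag{1.1}$$

Their proof and its later simplifications first study the kernel $\phi$: they sum its integer translates and estimate the tails of that sum. Our purpose is to prove (1.1) without this preparation. Since $s$ is a distribution function, one can write down a random integer whose probabilities are exactly the weights of the operator, and the rest is read off from its formula.

Section 2 constructs this random integer. The main result, Theorem 2 in Section 3, contains (1.1) with $11$ in place of $16$. Section 4 proves the second result of [1], on quasi-interpolation of bounded functions on $\mathbb R$. No earlier result on these operators is used.

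## 2. The random rounding of the logistic sigmoidal function

Let $L$ be a random variable with $\mathbb P(L\le u)=s(u)$. For example, take $L=\log\frac{U}{1-U}$ with $U$ uniform on $(0,1)$. Let $B$ be independent of $L$ and equal to $0$ or $1$, each with probability $\frac12$. For $t\in\mathbb R$ put

$$K_t:=\lfloor t-L\rfloor+B. \tag{2.1}$$

**Theorem 1.** *For all $t\in\mathbb R$, $k\in\mathbb Z$ and $r\ge0$,*

$$\mathbb P(K_t=k)=\phi(t-k),\qquad \mathbb P\bigl(|K_t-t|>r\bigr)\le 2e^{1-r}.$$

**Proof.** We have $K_t=k$ exactly when $\lfloor t-L\rfloor$ is $k-1$ or $k$ and $B$ takes the one value that makes up the difference. Hence

$$\mathbb P(K_t=k)=\tfrac12\,\mathbb P(t-k-1<L\le t-k+1)=\phi(t-k).$$

Rounding moves $t-L$ by at most $1$, so $|K_t-t|>r$ forces $L>r-1$ or $L<1-r$. Each of these events has probability $1/(1+e^{r-1})<e^{1-r}$. □

In particular, the partition of unity $\sum_k\phi(t-k)=1$ of [1, Theorem 2] just says that $K_t$ takes some integer value.

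## 3. The neural network operators

A network with one input, one hidden layer and activation function $s$ is a finite linear combination of functions $s(wx+b)$. Such networks are dense in $C[-1,1]$ by the theorems of Cybenko [2] and Funahashi [3]. Chen and Cao [1] gave explicit networks satisfying (1.1). They obtained the partition of unity from a contour integral and Poisson's summation formula. Anastassiou [4] continued the study of the logistic case. Costarelli and Spigler [5] treated a class of sigmoidal functions, and further quantitative estimates appear in [6].

The simplest earlier method known to us is that of [5], in which the partition of unity comes from a telescoping series. A detailed version, for the error function, is in [7, Theorems 1, 3 and 13]. Applied to (1.1), this method has three stages:

1. Sum the telescoping series and pass to the limit.
2. Bound the kernel pointwise, or prove it monotone, and compare the tails of the series with an integral.
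3. Split the error into near, far and omitted terms, and estimate each part.

Theorem 1 replaces the first two stages. It needs no limit, derivative or integral comparison, and the additivity of probability does the work of telescoping. Of the third stage we keep the distinction between near and far, but one exceptional event covers both the far and the omitted terms.

The probabilistic ingredients are classical. Writing a positive operator as an expectation and separating off an unlikely event is Bernstein's method [8]; see also [9, Chapter VII]. Differences of logistic functions occur as the probabilities of a discretized logistic variable in ordinal regression [10] and in image modelling [11]. For neural network operators, Acu and Raşa [12] use Markov chains to describe the iterates. What we add is the representation (2.1) of the Chen–Cao weights and the resulting proof, for which we know no earlier source.

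For a bounded real function $f$ on an interval $I$ and $\delta\ge0$, write

$$\|f\|_\infty=\sup_{x\in I}|f(x)|,\qquad \omega(f,\delta)=\sup\{|f(x)-f(y)|:\ x,y\in I,\ |x-y|\le\delta\}.$$

Let $n\ge1$ and $d\ge0$ be integers, and let $x_k$ be the point of $[-1,1]$ nearest to $k/n$. Thus $x_k=k/n$ for $|k|\le n$, and $x_k=\pm1$ otherwise. For $f\in C[-1,1]$, define

$$G_{n,d}(f,x)=\sum_{k=-n-d}^{n+d}f(x_k)\,\phi(nx-k),\qquad x\in[-1,1]. \tag{3.1}$$

This is the operator (3.2) of [1], with the index $j$ there replaced by $k=j-(n+d)$.

**Theorem 2.** *Let $f\in C[-1,1]$, and let $n\ge1$ and $d\ge0$ be integers. For every real $r$ with $0\le r\le d$,*

$$\|f-G_{n,d}(f)\|_\infty\le\omega\Bigl(f,\frac rn\Bigr)+4e^{1-r}\|f\|_\infty. \tag{3.2}$$

*In particular,*

$$\|f-G_{n,d}(f)\|_\infty\le\omega\Bigl(f,\frac1{\sqrt n}\Bigr)+11\|f\|_\infty\bigl(e^{-d}+e^{-\sqrt n}\bigr). \tag{3.3}$$

Inequality (3.3) implies (1.1) for all the parameters allowed in [1].

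**Proof.** Fix $x\in[-1,1]$ and write $K=K_{nx}$. Put $a_k=f(x_k)$ for $|k|\le n+d$, and $a_k=0$ otherwise. By Theorem 1, $G_{n,d}(f,x)=\mathbb E\,a_K$.

If $|K-nx|\le r$, then $|K|\le n+d$ and $|x_K-x|\le|K/n-x|\le r/n$, so $|f(x)-a_K|\le\omega(f,r/n)$. The opposite event has probability at most $2e^{1-r}$, and on it $|f(x)-a_K|\le2\|f\|_\infty$. Therefore

$$|f(x)-G_{n,d}(f,x)|\le\mathbb E\,|f(x)-a_K|\le\omega\Bigl(f,\frac rn\Bigr)+4e^{1-r}\|f\|_\infty .$$

This is (3.2). To get (3.3), take $r=\min\{d,\sqrt n\}$ and use $4e<11$. □

**Remark 1.** The representation also gives, under the hypotheses of Theorem 2,

$$\|f-G_{n,d}(f)\|_\infty\le4\,\omega\Bigl(f,\frac1n\Bigr)+2e^{-d}\|f\|_\infty .$$

Indeed, $|K-nx|\le|L|+1$ and $\omega(f,\lambda\delta)\le(\lambda+1)\omega(f,\delta)$ for $\lambda\ge0$. Hence

$$|f(x)-f(x_K)|\le(|L|+2)\,\omega(f,1/n),\qquad \mathbb E|L|=\int_0^\infty\frac{2\,du}{1+e^u}\le2 .$$

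Moreover, $a_K$ differs from $f(x_K)$ only if $|K|\ge n+d+1$, and then by at most $\|f\|_\infty$. This requires $|L|\ge d$, an event of probability at most $2e^{-d}$. For rates of this kind for the related normalized operators, see [5,6].

**Remark 2.** Let $\sigma$ be any nondecreasing, right-continuous sigmoidal function, and use it in place of $s$ to define $\phi$ and $L$. The identity $\mathbb P(K_t=k)=\phi(t-k)$ holds with the same proof, and the two tail events have probabilities at most $1-\sigma(r-1)$ and $\sigma(1-r)$. So (3.2) holds with $4e^{1-r}$ replaced by $2\bigl(1-\sigma(r-1)+\sigma(1-r)\bigr)$. No symmetry, smoothness or concavity of $\sigma$ is required.

## 4. The quasi-interpolation operators

We return to the logistic function. For a bounded function $f:\mathbb R\to\mathbb R$ and an integer $n\ge1$, the quasi-interpolation operator of [1] is

$$G_n(f,x)=\sum_{k\in\mathbb Z}f\Bigl(\frac kn\Bigr)\phi(nx-k),\qquad x\in\mathbb R. \tag{4.1}$$

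The following result contains [1, Theorem 4]. Its second part is an instance of the standard monotone coupling argument [13]. For compactly supported kernels, shape preservation on interior intervals is obtained from derivative formulas in [12].

**Theorem 3.** *Let $f:\mathbb R\to\mathbb R$ be bounded and let $n\ge1$ be an integer. For every $x\in\mathbb R$,*

$$|f(x)-G_n(f,x)|\le\omega\Bigl(f,\frac1{\sqrt n}\Bigr)+11\|f\|_\infty e^{-\sqrt n}.$$

*If the sequence $(f(k/n))_{k\in\mathbb Z}$ is nondecreasing, or strictly increasing, then $G_n(f,\cdot)$ has the same property.*

**Proof.** By Theorem 1, $G_n(f,x)=\mathbb E f(K_{nx}/n)$. The quantity $|f(x)-f(K_{nx}/n)|$ never exceeds $2\|f\|_\infty$. It is at most $\omega(f,1/\sqrt n)$ outside the event $|K_{nx}-nx|>\sqrt n$, which has probability at most $2e^{1-\sqrt n}$. Taking expectations gives the estimate.

If $x<y$, then (2.1) gives $K_{nx}\le K_{ny}$ for every value of $L$ and $B$. The inequality is strict when $nx<L\le ny$, which has positive probability. Applying $k\mapsto f(k/n)$ and taking expectations proves both monotonicity statements. □

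## References

[1] Z. Chen, F. Cao, The approximation operators with sigmoidal functions, Comput. Math. Appl. 58 (2009) 758–765.

[2] G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems 2 (1989) 303–314.

[3] K.I. Funahashi, On the approximate realization of continuous mappings by neural networks, Neural Netw. 2 (1989) 183–192.

[4] G.A. Anastassiou, Univariate sigmoidal neural network approximation, J. Comput. Anal. Appl. 14 (2012) 659–690.

[5] D. Costarelli, R. Spigler, Approximation results for neural network operators activated by sigmoidal functions, Neural Netw. 44 (2013) 101–106.

[6] L. Coroianu, D. Costarelli, U. Kadak, Quantitative estimates for neural network operators implied by the asymptotic behaviour of the sigmoidal activation functions, Mediterr. J. Math. 19 (2022) 211.

[7] G.A. Anastassiou, Univariate error function based neural network approximation, arXiv:1404.6449, 2014.

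[8] S. Bernstein, Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités, Comm. Soc. Math. Kharkov (2) 13 (1912) 1–2.

[9] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, New York, 1971.

[10] P. McCullagh, Regression models for ordinal data, J. Roy. Statist. Soc. Ser. B 42 (1980) 109–142.

[11] T. Salimans, A. Karpathy, X. Chen, D.P. Kingma, PixelCNN++: Improving the PixelCNN with discretized logistic mixture likelihood and other modifications, in: International Conference on Learning Representations, 2017.

[12] A.-M. Acu, I. Raşa, Neural network operators, shape properties, iteration and associated Markov chains, arXiv:2611.36527, 2026.

[13] T. Lindvall, Lectures on the Coupling Method, Wiley, New York, 1992.
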